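# Online Data Buys Computation: Separating Offline and Online Preference Fine-tuning via Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Online RLHF often outperforms offline methods such as DPO, although both start from the same preference labels. Song et al. (2024) attributed this gap to coverage. Their negative result concerns particular losses, however, and other offline methods are known to need only single-policy coverage. We show that a coverage separation holds for all polynomial-time algorithms, assuming the hardness of Learning With Errors.

The setting is fine-tuning the last layer of an autoregressive model, with exact realizability. Under global coverage, offline fine-tuning takes polynomial time. Under single-policy coverage, polynomially many offline comparisons still suffice statistically. Yet there are instances on which no polynomial-time offline algorithm obtains a constant fraction of the available improvement, even when it sees the exact reward of every response in its dataset. Online RLHF reaches near-optimality in polynomial time from the same labels.

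We also locate the threshold between the two regimes. With coverage coefficient $C$, scoring $\widetilde O(C)$ generations per prompt is enough, whereas $C^{1-\alpha}$ is not enough for any fixed $\alpha>0$.

## 1 Introduction

There are two common ways to fine-tune a language model on preferences. Online RLHF fits a reward model and uses it to score fresh generations. Offline methods, including DPO (Rafailov et al., 2023) and IPO (Azar et al., 2024), train on the responses already in the dataset. Online methods tend to win controlled comparisons (Tang et al., 2024; Swamy et al., 2025). This is puzzling, because their generations carry no new human feedback.

Song et al. (2024) proposed that offline contrastive methods need the data to cover every policy, whereas online RLHF needs only partial coverage. They proved that without global coverage, DPO and IPO admit bad policies with small in-distribution error. They also asked whether covering the optimal policy alone could suffice, and noted that the known pessimistic algorithm was computationally intractable.

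Statistically, covering one good policy does suffice offline (Zhan et al., 2024; Huang et al., 2024). Moreover, with matched function classes and exact optimization, RLHF and DPO have the same solutions (Swamy et al., 2025). This leaves the basic question open:

> *Can online RLHF accomplish something that no offline algorithm can accomplish from the same labels? If so, how much coverage closes the gap?*

We answer both parts by accounting for running time. Our contributions are as follows.

- **A lower bound for every efficient offline algorithm.** Under single-policy coverage, there are two-token problems on which a polynomial-time offline algorithm obtains only a vanishing fraction of the available improvement (Theorem 4.1). The algorithm may use any loss, observe exact rewards on its dataset, and return a policy outside the model class. If it sees only preference labels, near-optimality is hard even with coverage coefficient $3$ (Theorem 4.2).

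- **Complementary upper bounds.** Global coverage makes offline learning efficient (Theorem 4.3). Single-policy coverage makes online RLHF efficient without further labels (Theorem 4.4). It also suffices offline if running time is ignored (Proposition 4.5).

- **A threshold in the number of responses per prompt.** Two reference responses per prompt suffice statistically. Efficient learning needs $C^{1-o(1)}$ of them, and $\widetilde O(C)$ are enough (Corollary 5.1).

The table records when a near-optimal policy can be learned from polynomially many offline labels.

| Coverage | Offline, unlimited time | Offline, polynomial time | Online RLHF, polynomial time |
|---|---|---|---|
| Global | yes | yes | yes |
| Single-policy | yes | **no** | yes |

## 2 Related Work

**Online and offline fine-tuning.** Swamy et al. (2025) explain the empirical gap by the relative simplicity of verifiers. Shi et al. (2025) compare RLHF and DPO under misspecification and for particular estimators. Xie et al. (2024) and Kim et al. (2026) show that collecting new labels online can reduce the dependence on coverage. Their lower bounds are polynomial in the coverage coefficient. Our separation is superpolynomial in that coefficient, holds under exact realizability, and gives the online learner no new labels. We know of no earlier separation with these properties.

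**Computation in fine-tuning and RL.** The closest work is Foster, Mhammedi and Rohatgi (2025). They show that coverage lower-bounds the number of sampling queries, that proper exploration can be computationally hard, and that multi-turn exploration is efficient under autoregressive realizability. We show that offline learning remains hard when coverage is good, even for improper algorithms. Kane et al. (2022) and Golowich et al. (2024) prove computational lower bounds for online RL.

**Techniques.** Our upper bounds adapt known ideas. Theorem 4.4 analyzes rejection-sampling fine-tuning (Dong et al., 2023; Liu et al., 2024), with an estimated normalizer as in Foster et al. (2025). Theorem 4.3 adapts their search for uncertain prefixes, using an estimator in the style of Filippi et al. (2010).

The lower bounds are our main contribution. Expressing lattice decryption through quadratic thresholds is due to Klivans and Sherstov (2009). Converting Learning With Errors samples into instances with bounded label noise is due to Diakonikolas et al. (2022), who use a different conversion and a subexponential assumption. Lemma B.1 draws on the link between dual polynomials and bounded indistinguishability (Bogdanov et al., 2016).

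## 3 Preliminaries

Prompts are drawn as $x\sim\rho$, and a response $y$ consists of $H$ tokens from a vocabulary $\mathcal V$. The reward satisfies $|r^*|\le1$. For $\beta\in(0,1]$, the objective is
$$J(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi}[r^*(x,y)]-\beta\,\mathsf{KL}(\pi\|\pi_{\mathsf{ref}}),$$
where divergences between policies are averaged over prompts. Its maximizer is $\pi^*\propto\pi_{\mathsf{ref}}\,e^{r^*/\beta}$, and
$$J(\pi^*)-J(\pi)=\beta\,\mathsf{KL}(\pi\|\pi^*).\tag{1}$$

Each record of the dataset contains a prompt, two independent responses $y,y'\sim\pi_{\mathsf{ref}}(\cdot\mid x)$, and a Bradley–Terry label. The label prefers $y$ with probability $\sigma(r^*(x,y)-r^*(x,y'))$, where $\sigma$ is the logistic function.

The policy and the reward model each consist of a frozen backbone and a trainable linear head. For a prefix $s=(x,y_{<h})$ and a token $a$, let
$$\pi_\theta(a\mid s)\propto\pi_{\mathsf{ref}}(a\mid s)\exp\langle\theta,\phi(s,a)\rangle .$$

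**Assumption 3.1 (Realizability).** We have $\pi^*=\pi_{\theta^*}$ and $r^*(x,y)=\langle w^*,\psi(x,y)\rangle$. The features $\phi,\psi$ have dimension at most $d$ and norm at most $1$. Also $\|\theta^*\|,\|w^*\|\le B$, where $B\ge1$.

**Offline algorithms.** An offline algorithm may evaluate $\pi_{\mathsf{ref}}$ and $\phi$ anywhere. It may evaluate the reward backbone $\psi$ only on the prompt–response pairs in its dataset. This includes DPO, IPO, and methods that relabel the dataset with a reward model. It also includes HyPO (Song et al., 2024), which generates responses but does not score their reward.

**Online RLHF algorithms.** An online RLHF algorithm receives the same labels and may also evaluate $\psi$ on responses that it generates.

Either kind of algorithm returns a sampler that can call $\pi_{\mathsf{ref}}$ and $\phi$, but not $\psi$. Allowing the sampler to call $\psi$ would move the online phase to deployment. An algorithm is *efficient* if its sample size, its running time and its sampler's running time are polynomial in $d,H,|\mathcal V|,B,1/\beta,1/\varepsilon$, the prompt length, and the relevant coverage coefficient. Real arithmetic is carried out to polynomially many bits.

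The lower bounds use a security parameter $n$, always taken sufficiently large. A quantity is *negligible* if it is $n^{-\omega(1)}$. Two distributions are *indistinguishable* if every polynomial-time test has negligible advantage.

**Assumption 3.2 (Learning With Errors, LWE).** There are a polynomially bounded modulus $q\ge n^4$ and an efficiently computable distribution $\chi$ on integers of magnitude at most $q/n^4$ with the following property. For uniform $\mathbf s\in\{0,1\}^n$, any polynomial number of independent samples
$$(a,\ \langle a,\mathbf s\rangle+e \bmod q),\qquad a\sim\mathrm{Unif}(\mathbb Z_q^n),\quad e\sim\chi,$$
are indistinguishable from uniform.

This binary-secret form follows from the polynomial hardness of standard LWE with polynomial modulus-to-noise ratio (Regev, 2009; Brakerski et al., 2013; Micciancio, 2018).

## 4 Efficient Offline Algorithms Need Stronger Coverage than Online RLHF

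We compare two conditions, each required at every prompt in the support of $\rho$.

**Assumption 4.1 (Global coverage).** Every response in the support of $\pi_{\mathsf{ref}}(\cdot\mid x)$ has probability at least $1/C_{\mathsf{glo}}$.

**Assumption 4.2 (Single-policy coverage).** For every $y$, we have $\pi^*(y\mid x)\le C\,\pi_{\mathsf{ref}}(y\mid x)$.

The first condition says that $\pi/\pi_{\mathsf{ref}}\le C_{\mathsf{glo}}$ for every policy within the support of $\pi_{\mathsf{ref}}$. The second is weaker than both global coverage and the KL-ball condition of Song et al. (2024).

### 4.1 Single-Policy Coverage is Not Enough for Efficient Offline Algorithms

We prove the main lower bound with more informative data. A *scored record of size $k$* contains a prompt, $k$ independent reference responses, and their exact rewards. Preference labels can be simulated from such a record.

**Theorem 4.1 (Main theorem).** Suppose Assumption 3.2 holds, and fix $\alpha\in(0,1)$. There is a distribution over instances satisfying Assumptions 3.1 and 4.2, with $H=2$ and all size parameters polynomial in $n$, and there is an integer $k\ge\max\{2,C^{1-\alpha}\}$, such that:

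1. Every instance has $J(\pi^*)-J(\pi_{\mathsf{ref}})\ge1/\mathrm{poly}(n)$.
2. For every polynomial-time offline algorithm given scored records of size $k$, except with negligible probability,
$$J(\widehat\pi)-J(\pi_{\mathsf{ref}})\le\frac{10}{n}\big(J(\pi^*)-J(\pi_{\mathsf{ref}})\big).$$

The proof bounds the expected reward of $\widehat\pi$ directly, so dropping the KL penalty does not help. For methods that use no reward backbone, the coverage coefficient can be a constant.

**Theorem 4.2.** Suppose Assumption 3.2 holds. There are $\varepsilon=1/\mathrm{poly}(n)$ and a distribution over polynomial-size instances satisfying Assumptions 3.1 and 4.2, with $H=2$ and $C=3$, for which the following holds. Every polynomial-time algorithm that receives preference records and does not evaluate $\psi$ has $J(\pi^*)-J(\widehat\pi)\ge\varepsilon$, except with negligible probability.

**Proof sketch of Theorem 4.1.** The first token selects an arm. The prompt contains one block of integers for each arm, and the best arm is the one whose block satisfies a secret linear equation. A linear head on quadratic features recognizes this arm. Demonstrations from $\pi^*$ would therefore make learning easy.

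The reference policy almost always produces the same second token. By designing the softmax normalizer at that position, we can give the observed responses essentially any rewards, provided the best arm stays on top (Lemma A.2).

The difficulty is that exact rewards reveal information. An arm that loses one comparison is certainly not the best, and a high-scoring arm is more likely to be the best. We cancel this signal by slightly biasing the blocks of the other arms. The biases must cancel it conditionally on any small set of observed rewards, and also conditionally on the biases already assigned to earlier blocks. Polynomial extrapolation handles the first requirement (Lemma B.1), and a martingale reweighting handles the second. Under LWE, the resulting prompts look independent of the observed rewards (Lemma B.2). Appendix B gives the full proofs of both theorems. ∎

### 4.2 Global Coverage Makes Offline Learning Efficient

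The DPO loss need not be convex when $H\ge2$, because the normalizers at different prefixes do not cancel. Global coverage nevertheless permits an efficient algorithm.

**Theorem 4.3.** Under Assumptions 3.1 and 4.1, an efficient offline algorithm achieves $J(\pi^*)-J(\widehat\pi)\le\varepsilon$ with probability at least $0.9$. It does not evaluate $\psi$.

The algorithm looks for two responses that fork at an uncertain prefix and then pass only through well-estimated prefixes. Their reward difference is linear in the parameter error up to second order. Under global coverage, such pairs appear often enough in the dataset. The proof is in Appendix C.2.

### 4.3 Online RLHF is Efficient Under Single-Policy Coverage

**Algorithm 1 (RLHF by rejection sampling).**

1. Fit $\widehat r=\langle\widehat w,\psi\rangle$ to the preference data by logistic regression.
2. For each of $T$ held-out prompts, generate $2N$ responses from $\pi_{\mathsf{ref}}$, where $N=\lceil8C\log(300T)\rceil$.
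3. Let $\widehat Z$ be the average of $e^{\widehat r/\beta}$ over the first $N$ responses. Accept each remaining response with probability $\min\{1,e^{\widehat r/\beta}/(2C\widehat Z)\}$. Keep the first accepted response, or any response if none is accepted.
4. Fit $\pi_\theta$ to the kept responses by projected stochastic gradient descent on the log loss.

**Theorem 4.4.** Under Assumptions 3.1 and 4.2, Algorithm 1 with a suitable polynomial $T$ is efficient and achieves $J(\pi^*)-J(\widehat\pi)\le\varepsilon$ with probability at least $0.9$.

The next result shows that the offline dataset already contains the information needed to learn.

**Proposition 4.5.** Under the same assumptions, an offline algorithm that never evaluates $\psi$ achieves the same guarantee from polynomially many preference records. It runs in polynomial time apart from one global minimization of the DPO loss.

Both proofs are in Appendix C.1. When $H=1$, the DPO loss is convex and this algorithm is efficient. The response length in our lower bounds is therefore the smallest possible.

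## 5 What Does Online Data Supply?

Algorithm 1 generates only from the reference policy. Its advantage is that it can score many responses to the same prompt. Given scored records of size $2N$, its last two steps can be run offline. Together with Theorem 4.1, this gives a nearly tight threshold.

**Corollary 5.1.** Under Assumptions 3.1, 3.2 and 4.2, efficient learning from scored records is possible at size $O(C\log(HB/\varepsilon))$. It is impossible in general at size $C^{1-\alpha}$, for every fixed $\alpha>0$. With unlimited time, size two suffices.

A second way around the barrier is to choose which responses are compared. The proof of Theorem 4.3 also gives the following preference-based counterpart of the multi-turn guarantee of Foster et al. (2025).

**Proposition 5.2.** Suppose Assumption 3.1 holds, and the learner may choose one pair to be labeled at each fresh prompt. Then it can learn efficiently without evaluating $\psi$ and without any coverage assumption.

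Thus one chosen comparison per prompt can accomplish what the exact rewards of $C^{1-\alpha}$ reference responses cannot.

## 6 Discussion

The results have several limitations.

- The lower bounds are conditional and concern worst-case instances. They rule out a general efficient offline method, but do not identify the cause of the gap on a particular benchmark. Swamy et al. (2025) give evidence that ease of optimization does not fully explain their experiments.
- With rewards normalized to $[-1,1]$, the available improvement in Theorem 4.1 is inverse polynomial. We do not prove hardness at constant absolute accuracy.
- The exact-reward lower bound has polynomial coverage. We obtain constant coverage only for preference labels.
- Our online algorithm uses rejection sampling. We make no claim about the convergence of PPO.

## A Auxiliary Lemmas

### A.1 Hiding a Linear Equation

Let $L=800n^2q^2$, and let $Q$ be a prime in $(nL,2nL]$. A *block* is a vector $u=(u_0,u_1,\dots,u_{2n})$ with $u_0\in\{0,\dots,Q-1\}$ and all other coordinates in $\{0,\dots,L-1\}$. Let $\mathsf U$ be the uniform distribution on blocks.

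For a key $\mathbf s\in\{0,1\}^n$, put $\bar{\mathbf s}=(\mathbf s,\mathbf 1-\mathbf s)$, which has exactly $n$ ones. Define the integer
$$t_{\mathbf s}(u)=\sum_{j=1}^{2n}\bar{\mathbf s}_ju_j-u_0 .$$
Then $|t_{\mathbf s}|<Q$ and $\mathsf U(t_{\mathbf s}=0)=1/Q$. Set $p=(2\lfloor Q/8\rfloor+1)/Q\in[0.24,0.26]$.

**Lemma A.1 (One-sided flags).** There is an efficient procedure that converts a stream of samples in $\mathbb Z_q^{n+1}$ into independent pairs $(u,\mathrm{flag})$, with $u\sim\mathsf U$ and $\mathrm{flag}\in\{0,1\}$, such that:

1. For uniform inputs, the flag is $\mathrm{Bernoulli}(p)$ and independent of $u$.
2. For LWE inputs with key $\mathbf s$, the function $\kappa_{\mathbf s}(u)=\Pr(\mathrm{flag}=1\mid u)$ has mean $p$. It equals $1$ when $t_{\mathbf s}(u)=0$ and is at most $2/3$ otherwise. It is computable in polynomial time from $(\mathbf s,u)$.

**Proof.** Replace each sample $(a,b)$ by
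$$(\bar a,\bar b)=\Big((a+a',a'),\ b+\sum_ja'_j\Big)\bmod q,$$
with $a'$ uniform. This maps LWE samples with key $\mathbf s$ to LWE samples with key $\bar{\mathbf s}$, and maps uniform samples to uniform samples.

For $(f,g)\in\mathbb Z_Q^2$, define $h(v)=\lfloor q\,((fv+g)\bmod Q)/Q\rfloor$ on $\{0,\dots,L-1\}$. Call $(f,g)$ *good* if $f\ne0$ and every fiber of $h$ has size at most $(1+1/n)L/q$.

For uniform $(f,g)$, the values $fv+g$ are uniform and pairwise independent. Each fiber size has mean at most $L(1/q+1/Q)\le(1+1/(2n))L/q$ and variance at most $2L/q$. By Chebyshev's inequality and a union bound, the probability of not being good is at most $8n^2q^2/L+1/Q\le0.02$.

To produce an output, choose a uniformly random good pair. Read samples until one is accepted, accepting each with probability
$$\prod_{j=1}^{2n}\frac{|h^{-1}(\bar a_j)|}{(1+1/n)L/q}.$$
The overall acceptance probability is $(1+1/n)^{-2n}\ge e^{-2}$. Draw each $u_j$ uniformly from $h^{-1}(\bar a_j)$, and draw $u_0,c$ uniformly from $\{0,\dots,Q-1\}$. The block $u$ is then uniform and independent of $(f,g)$ and of the noise. Set the flag to $1$ exactly when
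$$\Big\lfloor\frac{Q\bar b+c}{q}\Big\rfloor-fu_0-ng\ \in\ \{-\lfloor Q/8\rfloor,\dots,\lfloor Q/8\rfloor\}\pmod Q.$$

For uniform inputs, the first term is uniform and independent of the other terms and of $u$. This proves part 1.

For LWE inputs, $fu_0$ is uniform and independent of the other terms, so the flag has mean $p$. The left side is congruent to $f\,t_{\mathbf s}(u)+E$, where
$$|E|\le Q(n+|e|+1)/q+1\le Q/10.$$
If $t_{\mathbf s}(u)=0$, the flag is therefore $1$. Otherwise a flag requires $f\,t_{\mathbf s}(u)\in[-Q/4,Q/4]$ modulo $Q$, which has probability at most $0.51/0.98<2/3$. Finally, $\kappa_{\mathbf s}(u)$ is a sum over polynomially many tuples $(f,g,e,c)$. ∎

Suppressing the key, define distributions on blocks by
$$\mathsf F=\mathsf U(\cdot\mid t=0),\qquad \mathsf Y=\frac{\kappa}{p}\,\mathsf U,\qquad \mathsf N=\frac{1-\kappa}{1-p}\,\mathsf U .$$
With $\delta=1/(pQ)$ and $\mathsf A=\mathsf Y(\cdot\mid t\ne0)$, we have
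$$\mathsf Y=\delta\mathsf F+(1-\delta)\mathsf A.\tag{2}$$
Since $\kappa\le2/3$ where $t\neq0$, we have $\mathsf A\le\frac{2(1-p)}{p(1-\delta)}\mathsf N\le8\mathsf N$. Hence
$$\mathsf N^{\pm}=\mathsf N\pm(\mathsf A-\mathsf N)/8$$
are probability distributions supported on $\{t\ne0\}$. Given the key, all these distributions can be sampled efficiently by rejection.

Sorting the outputs of Lemma A.1 by their flags shows that, for a uniform key,
$$\text{sample access to }(\mathsf Y,\mathsf N)\text{ is indistinguishable from sample access to }(\mathsf U,\mathsf U).\tag{3}$$

**Encryption.** We also use standard LWE encryption under an independent key $\mathbf s'$. A message $\mu\in\{0,\dots,n^2(n+1)-1\}$ is encrypted as $(a,b)$, where
$$b=\langle a,\mathbf s'\rangle+e+\mu\Big\lfloor \frac{q}{n^2(n+1)}\Big\rfloor\bmod q.$$
Its *phase* $t'=b-\langle a,\mathbf s'\rangle$, computed over the integers, is affine in $\mathbf s'$ and has magnitude at most $nq$. A public rounding function recovers $\mu$ from $t'$. Under Assumption 3.2, encryptions of messages chosen independently of $\mathbf s'$ are indistinguishable from uniform, even given the messages.

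### A.2 Realizing a Reward Table with Two Tokens

Consider arms $0,\dots,K$, a fixed distribution $\nu$ on arms, and a finite set $\mathcal J\subset\mathbb Z^2$. Suppose each prompt assigns to each arm a *value* $R_i$, a *priority* $P_i$ and a *type* $j_i\in\mathcal J$, with these properties.

- **(E1)** Types are affine and priorities are quadratic in a secret bit vector. Their coefficients are efficiently computable from the prompt.
- **(E2)** One arm $I$ satisfies $R_I\ge R_i+1$ and $P_I\ge P_i+1$ for all $i\ne I$.
- **(E3)** The gaps $R_I-R_i$ and $P_I-P_i$ are determined by $(i,j_i)$.

Assume that all dimensions, coefficients, values and coordinates of $\mathcal J$, as well as $1/\min\nu$, have fixed polynomial bounds.

**Lemma A.2 (Exact embedding).** There is a rational $\gamma\le1/100$, inverse polynomial and depending only on these bounds, and a polynomial-size instance satisfying Assumption 3.1, with responses $(i,j)$ for $j\in\mathcal J\cup\{\bot\}$, such that:

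1. $\pi_{\mathsf{ref}}(i,\bot\mid x)=(1-2^{-n})\nu(i)$ and $r^*(x,(i,\bot))=\gamma R_i$.
2. $r^*(x,(i,j))\le\gamma R_i$ unless $j=j_i$. Always $r^*(x,(i,j))\le\gamma R_I$.
3. Assumption 4.2 holds with $C=1/((1-2^{-n})\min\nu)$.
4. The first token of $\pi^*$ differs from $I$ with probability at most $e^{-n}$, and $J(\pi^*)\ge\gamma(\mathbb E R_I-1/2)$.

The quantities $\beta$, $\pi_{\mathsf{ref}}$ and $\phi$ are efficiently computable without the secret, and $\psi=r^*$.

**Proof.** Put $\eta=2^{-n}$. The reference policy draws $i\sim\nu$. It then draws $\bot$ with probability $1-\eta$, and a uniform element of $\mathcal J$ otherwise.

Let $M=3n$, and let $\Gamma$ be $M$ times a positive integer bound on the priority gaps. By (E3), we can define
$$G_i(j_i)=\Gamma(R_I-R_i)-M(P_I-P_i),$$
and set $G_i(j)=0$ for types that never occur. By (E2), $G_i\ge0$.

We specify $\pi^*$ through its logits relative to $\pi_{\mathsf{ref}}$. The first token $i$ has logit $MP_i$. After $i$, the token $\bot$ has logit $\ell_{i,\bot}=0$, and $j\in\mathcal J$ has logit
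$$\ell_{i,j}=\log y_{i,j}-M'\|j-j_i\|^2.$$
We choose the constants $y_{i,j}$ so that the second-token normalizer is exactly $z_0e^{G_i(j_i)}$, where $z_0=1-\eta+\eta/|\mathcal J|$. For each $i$, it suffices to solve the linear system $(\mathrm{Id}+E)y_i=T_i$, where
$$E_{j,j'}=\mathbf 1\{j\ne j'\}\,e^{-M'\|j-j'\|^2},\qquad T_i(j)=\frac{|\mathcal J|}{\eta}\big(z_0e^{G_i(j)}-1+\eta\big).$$
Here $1\le T_i(j)\le(|\mathcal J|/\eta)e^{G_i(j)}$, and $T_i(j)=1$ when $G_i(j)=0$.

A polynomially large $M'$ ensures $|\mathcal J|e^{-M'}\max T_i\le1/4$ for all $i$. The Neumann series then gives a solution with $\|Ey_i\|_\infty\le1/3$. Thus $y_i\ge2/3$ coordinatewise. Since $E\ge0$, also $y_i\le T_i$.

By (E1), all logits are linear in a vector consisting of the numbers $\log y_{i,j}$ and the monomials of degree at most two in the secret. The coefficients are public and polynomially bounded. Rescaling gives $\|\phi\|\le1$ and a polynomial $B$.

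Our choice of normalizer gives
$$\log\frac{\pi^*(i,j\mid x)}{\pi_{\mathsf{ref}}(i,j\mid x)}=MP_i-G_i(j_i)+\ell_{i,j}+c(x)=\Gamma R_i+\ell_{i,j}+c'(x).$$
Define $r^*(x,(i,j))=\beta(\Gamma R_i+\ell_{i,j})$. Choose the inverse polynomial $\beta$ small enough that $|r^*|\le1$ and $\gamma=\beta\Gamma\le1/100$. Then $\pi^*$ is exactly optimal, and part 1 holds. Take $\psi=r^*$ and $w^*=1$.

If $j\ne j_i$, then $\ell_{i,j}\le0$. If $j=j_i$ and $i=I$, then $\ell_{i,j}\le\log T_i(j)=0$. If $j=j_i$ and $i\ne I$, then
$$\ell_{i,j}\le\Gamma(R_I-R_i)-M+\log(|\mathcal J|/\eta)\le\Gamma(R_I-R_i).$$
This proves part 2. In particular, $(I,\bot)$ maximizes the reward, so $\pi^*/\pi_{\mathsf{ref}}\le1/\pi_{\mathsf{ref}}(I,\bot\mid x)$. This proves part 3.

The first token differs from $I$ with probability at most $e^{-M}/\min\nu\le e^{-n}$. Finally, the policy that always returns $(I,\bot)$ has value at least $\gamma\,\mathbb E R_I-\beta\log C$. Since $\beta\le\gamma/(3n)$ and $\log C=O(\log n)$, part 4 follows. ∎

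## B Missing Proofs: Lower Bounds

In both proofs, every second token in the dataset is $\bot$ except with negligible probability. We therefore replace the dataset by one in which this always holds.

### B.1 Proof of Theorem 4.2

There are two arms, and $\nu$ is uniform. A prompt consists of a block $u\sim\mathsf U$ and an encryption of a value $R_1\in\{1,-1,-7\}$. We set $R_0=0$, and take $R_1=1$ exactly when $t=t_{\mathbf s}(u)$ is zero. The priorities are $P_0=0$ and $P_1=1-2t^2$. Both arms have type $(t,t')$, where $t'$ is the phase of the ciphertext. Lemma A.2 applies and gives $C\le3$.

Put $c=\sigma(\gamma)-\sigma(-7\gamma)$. When $t\ne0$, randomize between $R_1=-1$ and $R_1=-7$ so that
$$\mathbb E[\sigma(\gamma R_1)\mid u]=\sigma(\gamma)-c\,(1-\kappa_{\mathbf s}(u)).\tag{4}$$
This is possible because $1-\kappa_{\mathbf s}(u)\in[1/3,1]$ and $c/3\ge0.6\gamma\ge\sigma(\gamma)-\sigma(-\gamma)$. Equation (4) also holds when $t=0$.

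Let $\widehat i$ be the first token of $\widehat\pi$ on a fresh prompt. Attach to that prompt a flag drawn from $\mathrm{Bernoulli}(\kappa_{\mathbf s}(u))$, hidden from the policy, and define
$$\Phi(\widehat\pi)=\mathbb E\big[\mathbf 1\{\widehat i=1\}(\mathrm{flag}-p)\big].$$
We have $\kappa_{\mathbf s}=1$ on $\{t=0\}$ and $|\kappa_{\mathbf s}-p|\le1-p$ everywhere. Therefore $\Pr(\widehat i\ne I)\le1/(2Q)$ implies $\Phi\ge(1-p)/(2Q)\ge1/(3Q)$.

Consider the test that trains the algorithm and estimates $\Phi$ to accuracy $1/(10Q)$ from polynomially many flagged prompts. We change its input twice.

First replace all ciphertexts by uniform strings. This is indistinguishable, since the rest of the experiment can be sampled efficiently without $\mathbf s'$.

By (4), the remaining data can be generated from the outputs of Lemma A.1. When the two arms in a record differ, let arm $1$ win with probability $\sigma(\gamma)-c(1-\mathrm{flag})$. When they coincide, use a fair coin. Now replace the LWE inputs by uniform inputs. The flags become independent of the prompts, so $\Phi=0$ for every policy.

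Hence, in the original experiment, $\Pr(\widehat i\ne I)>1/(2Q)$ except with negligible probability. By (1), Pinsker's inequality and Lemma A.2(4),
$$J(\pi^*)-J(\widehat\pi)\ge2\beta\big(1/(2Q)-e^{-n}\big)^2\ge\beta/(4Q^2).\qquad∎$$

### B.2 Reward Tables with a Hidden Best Arm

Set
$$W=n(n+2)^4,\qquad\lambda=8(1-\delta)/\delta,\qquad m=\lceil128n^2\lambda^2W^2\rceil,\qquad K=nm.$$
Divide arms $1,\dots,K$ into $n$ levels of $m$ arms each. Arm $i$ has level $v(i)=\lceil i/m\rceil$. A base distribution $\mathbb P_0$ draws the following objects independently.

- For each level $v$, a *crowd*. This consists of a density $\tau_v\sim\mathrm{Unif}[0,1/n]$ and conditionally independent bits $b_i\sim\mathrm{Bernoulli}(\tau_v)$ for the arms of that level.
- A best arm $I$, with $\mathbb P_0(I=i)=2^{-v(i)}/(m(1-2^{-n}))$.
- Uniform signs $\xi_1,\dots,\xi_K\in\{\pm1\}$.

Write $\ell=v(I)$, and define
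$$z_i=\begin{cases}b_i,&v(i)<\ell,\\ \mathbf 1\{i=I\},&v(i)\ge\ell,\end{cases}\qquad R_i=v(i)z_i .$$
The best arm has value $\ell$, and all other arms have value at most $\ell-1$. Also,
$$\mathbb E_0R_i\le v(i)\,2^{-v(i)}\Big(\frac1{2n}+\frac2m\Big)\le\frac1n.\tag{5}$$

Let $\mathcal L_j$ be the Legendre polynomials shifted to $[0,1]$. They are orthogonal and satisfy $\int_0^1\mathcal L_j^2=1/(2j+1)$, $|\mathcal L_j|\le1$ and $|\mathcal L_j'(0)|=j(j+1)$. Hence the function
$$D(\tau)=n\sum_{j=0}^{n+1}(2j+1)\,\mathcal L_j'(0)\,\mathcal L_j(n\tau)$$
satisfies $|D|\le W$ on $[0,1/n]$, and
$$\mathbb E[D(\tau_v)P(\tau_v)]=P'(0)\quad\text{for every polynomial }P\text{ of degree at most }n+1.\tag{6}$$

For an arm $i$ of level $v$, define
$$g_i=\mathbf 1\{\ell>v\}\;z_i\,\frac{2D(\tau_v)}m\prod_{v<v'<\ell}\Big(-\frac{2D(\tau_{v'})}m\Big).$$
This signed weight satisfies $|g_i|\le2W/m$ and vanishes when $I=i$. Nevertheless, it imitates the event $\{I=i\}$ on every small set of arms.

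**Lemma B.1 (Imitating the best arm).** Let $|S|\le n$. Let $f$ be a function of $z_S$, the signs, and the crowds of levels below $v(i)$. Then
$$\big|\mathbb E_0[(\mathbf 1\{I=i\}-g_i)f]\big|\le2^{-n}\|f\|_\infty .$$

**Proof.** Write $v=v(i)$. Condition on the signs and on the crowds below level $v$. Whenever $I=i$ or $g_i\ne0$, the bits of $z$ below level $v$ equal these crowd bits. We may therefore treat $f$ as a function of at most $n$ bits in levels $v,\dots,n$.

On $\{0,1\}^m$, let $\mu_0$ be the point mass at zero, $\mu_1$ the uniform distribution on unit vectors, and $\mathbf e_i$ the point mass at the unit vector of arm $i$. If $F$ depends on at most $n+1$ bits of one crowd $b$ with density $\tau$, then
$$\mathbb E[D(\tau)F(b)]=m(\mu_1-\mu_0)(F).\tag{7}$$
Indeed, by (6), both sides equal $1$ on monomials of degree one and $0$ on the other multilinear monomials of degree at most $n+1$.

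Applying (7) to $b_iF$ gives $\mathbb E[D(\tau)b_iF(b)]=\mathbf e_i(F)$ whenever $F$ depends on at most $n$ bits. Next, for $l>v$,
$$\mathbb P_0(\ell=l)\,2^{l-v}/m=\mathbb P_0(I=i).$$
Integrating one level at a time therefore yields
$$\mathbb E_0[g_if]=\mathbb P_0(I=i)\sum_{l=v+1}^n\Big[\mathbf e_i\otimes(\mu_0-\mu_1)^{\otimes(l-v-1)}\otimes\mu_1\otimes\mu_0^{\otimes(n-l)}\Big](f).$$
Since $\mu_1=\mu_0-(\mu_0-\mu_1)$, the sum telescopes to
$$\big[\mathbf e_i\otimes\mu_0^{\otimes(n-v)}\big](f)-\big[\mathbf e_i\otimes(\mu_0-\mu_1)^{\otimes(n-v)}\big](f).$$
The first term, multiplied by $\mathbb P_0(I=i)$, is $\mathbb E_0[\mathbf 1\{I=i\}f]$.

The marginal of $\mu_0-\mu_1$ on at most $n$ coordinates has $\ell_1$ norm at most $2n/m\le1/2$. So the second term contributes at most $\mathbb P_0(I=i)\,2^{-(n-v)}\|f\|_\infty\le2^{-n}\|f\|_\infty$. ∎

We now attach a block to each arm. Write $g_i(a)$ for the value of $g_i$ when the best arm is set to $a$ and the crowds are unchanged. Starting from $L_0(a)=1$, define recursively
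$$h_i=\mathrm{clip}_{[0,2]}\big(L_{i-1}(i)\big),\qquad L_i(a)=L_{i-1}(a)+\lambda\,\xi_i\,h_i\,g_i(a).$$
These weights have two properties.

**(W1)** The variable $h_i$ depends only on $\xi_{<i}$ and the crowds below level $v(i)$. To see this, expand $L_{i-1}(i)=1+\lambda\sum_{j<i}\xi_jh_jg_j(i)$. The factor $g_j(i)$ vanishes unless $v(j)<v(i)$, and it involves only crowds below level $v(i)$. The claim follows by induction.

**(W2)** All $L_i(a)$ lie in $[1/2,3/2]$ except with probability $2K^2e^{-n}$. Indeed, for fixed crowds, $L_i(a)$ is a martingale in $i$ with increments at most $4\lambda W/m$. Azuma's inequality gives
$$\mathbb P_0(|L_i(a)-1|>1/2)\le2\exp\Big(-\frac{m}{128n\lambda^2W^2}\Big)\le2e^{-n}.$$

Give each arm $j$ an independent uniform key $\mathbf s_j$, fixed across prompts. Subscripts on block distributions indicate this key. For $0\le i\le K$, define a measure $\mathbb H_i$ as follows. Draw from $\mathbb P_0$, weight the outcome by $L_i(I)$, and draw conditionally independent blocks
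$$u^{(j)}\sim\begin{cases}\mathsf F_j,&j\le i,\ j=I,\\ \mathsf N_j^{\xi_j},&j\le i,\ j\ne I,\\ \mathsf U,&j>i.\end{cases}$$

Averaging $L_i(I)$ over the signs gives $1$. Thus $\mathbb H_i$ has total mass one and preserves the law of the table. The weights are always polynomially bounded, so by (W2) the negative part of $\mathbb H_i$ is negligible. We use its normalized positive part when sampling, and the signed measure in calculations.

Given the keys, $\mathbb H_K$ can be sampled efficiently by rejection, up to negligible error. Under $\mathbb H_K$, we have $t_{\mathbf s_j}(u^{(j)})=0$ exactly when $j=I$. Under $\mathbb H_0$, the blocks are independent of the table.

**Lemma B.2 (The blocks look independent of the table).** Take polynomially many independent draws. For each draw, choose a set $S$ of at most $n$ arms, efficiently and independently of the draws. Then the views $(S,z_S,u^{(1)},\dots,u^{(K)})$ under $\mathbb H_K$ are indistinguishable from those under $\mathbb H_0$.

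**Proof.** We compare $\mathbb H_i$ with $\mathbb H_{i-1}$, suppressing the key of block $i$. In $\mathbb H_i$, the sign $\xi_i$ affects only the weight and block $i$. Average the product of that weight and that block's distribution over $\xi_i$.

If $I=i$, then $g_i=0$ and the result is $L_{i-1}(i)\mathsf F$. Otherwise it is
$$L_{i-1}(I)\mathsf N+\frac\lambda8\,h_ig_i(\mathsf A-\mathsf N).$$
By (W2), up to negligible total variation, both cases are described by
$$L_{i-1}(I)\mathsf N+h_i\mathbf 1\{I=i\}(\mathsf F-\mathsf N)+\frac{1-\delta}{\delta}\,h_ig_i(\mathsf A-\mathsf N).\tag{8}$$

We claim that, in any term of this form, exchanging $h_ig_i$ with $h_i\mathbf 1\{I=i\}$ changes the law of the view negligibly. Both factors vanish unless $I\ge i$. On that event, the other blocks have law $\bigotimes_{j<i}\mathsf N_j^{\xi_j}\otimes\mathsf U^{\otimes(K-i)}$, which depends only on $\xi_{<i}$. Fix the keys, the set $S$, and a bounded test of the view. Integrate out all blocks and multiply by $h_i$. By (W1), the result is a polynomially bounded function of the form allowed in Lemma B.1. That lemma proves the claim.

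Make this exchange in the last term of (8). By (2), the expression becomes
$$L_{i-1}(I)\mathsf N+\frac{h_i}{\delta}\mathbf 1\{I=i\}(\mathsf Y-\mathsf N).$$
Now exchange in the opposite direction in the subtracted $\mathsf N$ term. We obtain
$$\Big(L_{i-1}(I)-\frac{h_ig_i}{\delta}\Big)\mathsf N+\frac{h_i}{\delta}\mathbf 1\{I=i\}\,\mathsf Y.\tag{9}$$

Since $|h_ig_i/\delta|\le4W/(m\delta)\le1/2$, both coefficients in (9) are nonnegative outside the negligible event in (W2). They are also polynomially bounded and efficiently computable without any key. Rejection sampling from $\mathbb P_0$ therefore generates the view described by (9), up to negligible error. It needs only the keys $\mathbf s_1,\dots,\mathbf s_{i-1}$ and sample access to $(\mathsf Y_i,\mathsf N_i)$.

If this sampler receives $(\mathsf U,\mathsf U)$ instead, (9) becomes
$$\Big(L_{i-1}(I)+\frac{h_i}{\delta}\big(\mathbf 1\{I=i\}-g_i\big)\Big)\mathsf U .$$
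One more exchange reduces this to $L_{i-1}(I)\mathsf U$, which describes $\mathbb H_{i-1}$.

All errors are exponentially small, uniformly in $i$ and in the keys. They remain negligible over polynomially many draws. Thus, by choosing $i$ uniformly, a test with advantage $\Delta$ between $\mathbb H_K$ and $\mathbb H_0$ yields a test against (3) with advantage $\Delta/K$, up to a negligible term. Hence $\Delta$ is negligible. ∎

### B.3 Proof of Theorem 4.1

**The instance.** Draw the table and blocks from $\mathbb H_K$. Add an arm $0$ with $R_0=0$, and draw a uniform *pad* from $\{1,\dots,n^2\}$. The prompt consists of the blocks and, for each arm $i\ge0$, an encryption of the pair $(R_I-R_i,\mathrm{pad})$.

Put $t_i=t_{\mathbf s_i}(u^{(i)})$ for $i\ge1$, and $t_0=1$. Give arm $i$ priority $-t_i^2$ and type $(t_i,t_i')$, where $t'_i$ is the phase of its ciphertext. Given the keys, the prompt determines the table. Conditions (E1)–(E3) hold.

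Let $k=(2K)^{\lceil1/\alpha\rceil}$. Set $\nu(0)=1-1/k$ and $\nu(i)=1/(kK)$ for $i\ge1$, and apply Lemma A.2. The instance satisfies Assumption 4.2 with $C=2kK\le k^{1+\alpha}$, so $k\ge C^{1-\alpha}$.

By (5) and Lemma A.2,
$$-2^{-n}\le J(\pi_{\mathsf{ref}})\le2\gamma/n,\qquad J(\pi^*)\ge\gamma/2.$$
Hence $J(\pi^*)-J(\pi_{\mathsf{ref}})\ge0.4\gamma$. This proves part 1.

**A statistic that bounds the reward.** Let $(\widehat i,\widehat j)$ be the response of $\widehat\pi$ to a fresh prompt. Say that $\widehat j$ *reveals the pad* if $\widehat j\ne\bot$ and its second coordinate decodes to a message containing the true pad. The true type $j_{\widehat i}$ reveals the pad, and $0\le R_i\le n$ for all arms. So Lemma A.2(2) gives
$$J(\widehat\pi)\le\mathbb E_{\widehat\pi}[r^*]\le\gamma\,\Phi(\widehat\pi),\qquad\Phi(\widehat\pi)=\mathbb E\big[R_{\widehat i}+n\,\mathbf 1\{\widehat j\text{ reveals the pad}\}\big].$$

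A *test item* consists of a fresh prompt, its pad, a uniform arm $i\ge1$, and the value $R_i$. Run $\widehat\pi$ on the prompt alone. Then
$$KR_i\,\mathbf 1\{\widehat i=i\}+n\,\mathbf 1\{\widehat j\text{ reveals the pad}\}$$
is an unbiased, polynomially bounded estimate of $\Phi$. Consider the efficient test that trains the algorithm and then estimates $\Phi$ to accuracy $1/(4n)$, with negligible failure probability.

**Removing the information in the prompt.** Since $\psi=r^*$, a scored record reveals only its prompt, the sampled responses, and $z_S$, where $S$ is the set of nonzero arms sampled. This set is independent of the prompt and the table. Moreover,
$$\Pr(|S|>n)\le\binom{k}{n+1}k^{-(n+1)}\le\frac1{(n+1)!},$$
which is negligible. A test item reveals only one coordinate of $z$.

Replace all ciphertexts in the records and test items by uniform strings. This is indistinguishable, because everything else can be sampled efficiently without $\mathbf s'$. Then use Lemma B.2 to replace $\mathbb H_K$ by $\mathbb H_0$.

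In the resulting experiment, each prompt is independent of its table and its pad. By (5), every policy then satisfies
$$\Phi\le\max_i\mathbb E_0R_i+n\cdot n^{-2}\le2/n.$$
It follows that $\Phi(\widehat\pi)\le3/n$ in the original experiment, except with negligible probability. Otherwise, comparing the estimate with $5/(2n)$ would distinguish the two experiments.

Consequently,
$$J(\widehat\pi)-J(\pi_{\mathsf{ref}})\le\frac{3\gamma}n+2^{-n}\le\frac{4\gamma}n\le\frac{10}n\big(J(\pi^*)-J(\pi_{\mathsf{ref}})\big).\qquad∎$$

## C Missing Proofs: Upper Bounds

### C.1 Proofs of Theorem 4.4 and Proposition 4.5

We use the following standard bound (Shalev-Shwartz and Ben-David, 2014, Chapter 14). For convex $G$-Lipschitz losses on a ball of radius $B$, averaged projected stochastic gradient descent on $T$ independent samples has expected excess risk at most $BG/\sqrt T$.

**Reward estimation.** Set $\zeta=1/(400NT)$. Let $\widehat\Delta$ and $\Delta^*$ be the differences of $\widehat r$ and $r^*$ on a random pair of reference responses. We first arrange that
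$$\Pr\big(|\widehat\Delta-\Delta^*|>\beta\zeta\big)\le\zeta.\tag{10}$$

Let $\mathcal E$ be the excess logistic risk of $\widehat r$. Pinsker's inequality gives $\mathbb E(\sigma(\widehat\Delta)-\sigma(\Delta^*))^2\le\mathcal E/2$. We have $|\Delta^*|\le2$, and $\sigma'\ge1/25$ on $[-3,3]$. Hence the probability in (10) is at most $313\,\mathcal E/(\beta\zeta)^2$.

With $N_0$ records, stochastic gradient descent gives $\mathbb E\,\mathcal E\le2B/\sqrt{N_0}$. A polynomial $N_0$ therefore ensures (10) with probability at least $0.99$.

**Generation.** First run step 3 with $r^*$ in place of $\widehat r$, and put $Z=\mathbb E_{\pi_{\mathsf{ref}}}[e^{r^*/\beta}\mid x]$. The variable $e^{r^*/\beta}/Z$ lies in $[0,C]$ and has mean one. By Chernoff's bound, $\widehat Z\in[Z/2,2Z]$ except with probability $2e^{-N/(8C)}$.

On this event no acceptance probability is clipped. Each trial succeeds with probability at least $1/(4C)$, and an accepted response has law $\pi^*(\cdot\mid x)$. So the $T$ kept examples can be coupled to independent examples from $\pi^*$, with failure probability at most $3Te^{-N/(8C)}\le0.01$.

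Now use $\widehat r$. By (10), except with probability $2N\zeta$, every response to a given prompt has reward error within $\beta\zeta$ of that of the first response. The two runs then have acceptance probabilities within a factor $e^{2\zeta}$, so these differ by at most $2\zeta$. The runs can therefore be coupled with total failure probability at most $4NT\zeta=0.01$.

**Policy fitting.** The loss $-\log\pi_\theta(y\mid x)$ is convex and $2H$-Lipschitz. On exact examples from $\pi^*$, Markov's inequality gives $\mathsf{KL}(\pi^*\|\widehat\pi)\le200HB/\sqrt T$ with probability at least $0.99$.

Both parameters have norm at most $B$, so $|\log(\widehat\pi/\pi^*)|\le4HB$. Therefore
$$\mathsf{KL}(\widehat\pi\|\pi^*)\le\mathbb E_x\sum_y(\widehat\pi-\pi^*)\log\frac{\widehat\pi}{\pi^*}\le4HB\sqrt{2\,\mathsf{KL}(\pi^*\|\widehat\pi)}.$$
Taking $T=O((HB)^6/\varepsilon^4)$ with a large enough constant and applying (1) proves Theorem 4.4. ∎

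**Proof of Proposition 4.5.** Let $\widetilde\theta$ minimize the empirical DPO loss over $\|\theta\|\le B$, and put $\widehat r=\beta\log(\pi_{\widetilde\theta}/\pi_{\mathsf{ref}})$. The DPO loss is the logistic loss of this implicit reward, and $\theta^*$ gives the true preference probabilities.

On the ball, the loss is $4H$-Lipschitz and bounded by $1+4HB$. Hoeffding's inequality on a net gives excess risk $\widetilde O(HB\sqrt{d/N_0})$ with probability at least $0.99$. So (10) holds for a polynomial $N_0$. Run steps 2–4 of Algorithm 1 with this $\widehat r$, which requires only $\pi_{\mathsf{ref}}$ and $\phi$. The preceding proof applies unchanged. ∎

### C.2 Proofs of Theorem 4.3 and Proposition 5.2

All tokens in this proof are restricted to the support of $\pi_{\mathsf{ref}}$. Write
$$\ell_\theta(s,a)=\log\frac{\pi_\theta(a\mid s)}{\pi_{\mathsf{ref}}(a\mid s)}=\langle\theta,\phi(s,a)\rangle-A_s(\theta).$$
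For a pair of responses, let $\Delta(\theta)$ be the sum of $\ell_\theta$ along the first response minus its sum along the second. The label has mean $\sigma(\beta\Delta(\theta^*))$.

The algorithm processes $T$ prompts. Set
$$\Lambda=d\log(1+16H^2T)+2\log100,\qquad\varrho=2B+\frac{10\sqrt\Lambda}\beta,\qquad\omega=\frac1\varrho\min\Big\{\frac1{8H\sqrt\Lambda},\sqrt{\frac{\varepsilon}{2H}}\Big\}.$$
It maintains an estimate $\widehat\theta$, initially zero, and a matrix $\Sigma$, initially the identity. A prefix $s$ is *uncertain* if $\|\phi(s,a)-\phi(s,a')\|_{\Sigma^{-1}}>\omega$ for some tokens $a,a'$.

**Choosing a pair.** On a new prompt, sample a response from $\pi_{\widehat\theta}$. If it has no uncertain prefix, do nothing. Otherwise fork at an uncertain prefix $s$, using witnessing tokens $a,a'$, and set $Z=\phi(s,a)-\phi(s,a')$.

Complete the two branches token by token. Add $\nabla\ell_{\widehat\theta}$ to $Z$ along the first branch, and subtract it along the second. Choose each token so that the increment has nonnegative $\Sigma^{-1}$-inner product with the current $Z$. Such a token exists because $\nabla\ell_{\widehat\theta}$ has mean zero under $\pi_{\widehat\theta}$ at every prefix. If a later uncertain prefix is encountered, restart with the fork there. There are at most $H$ restarts.

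The resulting pair has no uncertain prefix after its fork, and
$$Z=\nabla\Delta(\widehat\theta),\qquad\|Z\|\le4H,\qquad\|Z\|_{\Sigma^{-1}}>\omega .$$

For Proposition 5.2, request this pair's label. For Theorem 4.3, use the label only if the current record happens to contain this pair, which has probability at least $C_{\mathsf{glo}}^{-2}$. Put $G=1$ in the first case and $G=C_{\mathsf{glo}}^2$ in the second.

**Updating.** On obtaining the $j$-th label $Y_j$, store $Z_j$, $\Delta_j$ and the current estimate $\widehat\theta_j$. Add $Z_jZ_j^\top$ to $\Sigma$. Each update multiplies $\det\Sigma$ by at least $1+\omega^2$, and $\log\det\Sigma\le\Lambda$ throughout. So there are at most $2\Lambda/\omega^2$ updates.

Let $\bar\sigma$ agree with $\sigma$ on $[-2,2]$ and continue along its tangent lines outside. Its slope lies in $[1/10,1/4]$. Take the new estimate to be the root of
$$\Psi(\theta)=\frac{\beta}{10}\theta+\sum_j\Big[\bar\sigma\big(\beta\Delta_j(\widehat\theta_j)+\beta\langle Z_j,\theta-\widehat\theta_j\rangle\big)-Y_j\Big]Z_j .$$
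This is the gradient of a smooth convex function whose Hessian is at least $(\beta/10)\Sigma$. The root can therefore be computed efficiently, and
$$\|\widehat\theta-\theta^*\|_\Sigma\le(10/\beta)\,\|\Psi(\theta^*)\|_{\Sigma^{-1}}.\tag{11}$$

**Confidence.** The noise $\eta_j=\sigma(\beta\Delta_j(\theta^*))-Y_j$ is conditionally centered and $1/2$-sub-Gaussian. By Theorem 1 of Abbasi-Yadkori et al. (2011), with probability at least $0.99$, at all times
$$\Big\|\sum_j\eta_jZ_j\Big\|^2_{\Sigma^{-1}}\le\tfrac14\big(\log\det\Sigma+2\log100\big)\le\Lambda/4 .$$
On this event we show by induction that $\|\widehat\theta-\theta^*\|_\Sigma\le\varrho$. This holds initially.

At a prefix that is not uncertain, $a\mapsto\langle\theta^*-\widehat\theta,\phi(s,a)\rangle$ has range at most $\varrho\omega$. Hoeffding's lemma gives
$$0\le A_s(\theta^*)-A_s(\widehat\theta)-\langle\nabla A_s(\widehat\theta),\theta^*-\widehat\theta\rangle\le(\varrho\omega)^2/8.\tag{12}$$
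The normalizers at and before the fork cancel in $\Delta_j$. So the linearization of $\Delta_j$ at $\widehat\theta_j$ has error at most $H(\varrho\omega)^2$ at $\theta^*$. Since $|\beta\Delta_j(\theta^*)|\le2$, it follows that
$$\Psi(\theta^*)=\frac\beta{10}\theta^*+\sum_j(\eta_j+b_j)Z_j,\qquad|b_j|\le\beta H(\varrho\omega)^2/4 .$$
Now use $\|\sum_jb_jZ_j\|_{\Sigma^{-1}}\le(\sum_jb_j^2)^{1/2}$ and the bound on the number of updates. Then (11) gives
$$\|\widehat\theta-\theta^*\|_\Sigma\le B+\frac{5\sqrt\Lambda}{\beta}+\frac52\sqrt{2\Lambda}\,H\varrho^2\omega\le0.95\varrho .$$
This completes the induction and leaves room for numerical error.

**Performance.** Let $u_t$ be the probability that the response sampled in round $t$ has an uncertain prefix, conditionally on earlier rounds. That round produces an update with probability at least $u_t/G$. Hence $\mathbb E\sum_tu_t\le2G\Lambda/\omega^2$.

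Return the policy from a uniformly random round $t$. With probability at least $0.95$, it has $u_t\le40G\Lambda/(\omega^2T)$.

The middle expression in (12) equals $\mathsf{KL}(\pi_{\widehat\theta}(\cdot\mid s)\|\pi^*(\cdot\mid s))$. At every prefix this divergence is at most $2\varrho$, because $\|\widehat\theta-\theta^*\|\le\varrho$. The chain rule and (1) therefore give, with probability at least $0.94$,
$$J(\pi^*)-J(\widehat\pi)\le H(\varrho\omega)^2+2\varrho Hu_t\le\frac\varepsilon2+\frac{80\varrho HG\Lambda}{\omega^2T}.$$
Since $\Lambda$ is logarithmic in $T$, a polynomial $T$ makes the right side at most $\varepsilon$. ∎
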